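\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vP}{v(\mathrm P)}
\newcommand{\vD}{v(\mathrm D)}
\newcommand{\vDm}{v(\mathrm D_m)}

\title{Strong duality in infinite convex optimization,\\ one constraint at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the duality theorem of Hantoute, Kruger and L\'opez for convex problems with countably many constraints. A single multiplier is first assigned to the whole system. Each constraint in turn takes a share of it, and what remains in the limit is the multiplier of the upper limit of the constraint functions. Every step applies the same elementary lemma on one convex inequality. No minimax theorem, separation theorem, compactness argument or dual space is used.

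\medskip
\noindent\textbf{Keywords} Infinite convex optimization $\cdot$ strong duality $\cdot$ Slater condition $\cdot$ Lagrange multipliers

\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 90C34 $\cdot$ 90C46
\end{abstract}

\section{Introduction}

Let $f_0,f_1,\ldots:X\to\R\cup\{+\infty\}$ be proper convex functions on a real vector space $X$. This note concerns the problem
\begin{equation}\tag{P}\label{P}
\inf_{f_k(x)\le0\ (k\in\N)}\ f_0(x)
\end{equation}
and the \emph{Slater condition}
\begin{equation}\label{Sl}
\sup_{k\in\N}f_k(x)<0\quad\text{for some }x\in\dom f_0.
\end{equation}

With finitely many constraints, the Slater condition yields Lagrange multipliers; see \cite{Sla50} and \cite[Theorem~2.9.3]{Zal02}. With infinitely many, the finitely supported multipliers of the Haar dual can leave a gap, even for linear problems in the plane.

\begin{example}[{\cite[Example~1.1]{HKL}, attributed there to Karney}]\label{E1}
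For $x=(u_1,u_2)\in\R^2$, let
\[
f_0(x):=u_2,\quad f_1(x):=-u_2-1,\quad f_2(x):=u_1,\quad f_k(x):=u_1/k-u_2\quad(k\ge3).
\]
Condition \eqref{Sl} holds and the value of \eqref{P} is $0$. The only finitely supported nonnegative multiplier for which the usual Lagrangian is bounded below is $(1,0,0,\ldots)$, and it gives the value $-1$.
\end{example}

Hantoute, Kruger and L\'opez \cite{HKL} removed this gap by means of the functions $f_\infty:=\limsup_{k\to\infty}f_k$ and $f_k^+:=\max\{f_k,0\}$. Their Lagrangians are
\begin{align*}
L(x,\la,\la_\infty)&:=f_0(x)+\limsup_{n\to\infty}\sum_{k=1}^n\la_kf_k(x)+\la_\infty f_\infty(x),\\
L_m(x,\la)&:=f_0(x)+\sum_{k=1}^m\la_kf_k(x)+\sum_{k=m+1}^{\infty}\la_kf_k^+(x)\qquad(m=0,1,\ldots),
\end{align*}
and their dual problems are
\begin{gather}
\sup_{\la\in\ell^1_+,\ \la_\infty\ge0}\ \inf_{x\in X}L(x,\la,\la_\infty),\tag{D}\label{D}\\
\sup_{\la\in\ell^\infty_+}\ \inf_{x\in X}L_m(x,\la).\tag{D$_m$}\label{Dm}
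\end{gather}
Their main result \cite[Theorem~3.1]{HKL}, stated for Banach spaces, compares the values of these problems and shows that, under \eqref{Sl}, both duals are solvable and have the same value as \eqref{P}. It has since been applied to biconjugate relaxations in \cite{CHL26}.

The only proof of this result known to us is the original one. It decomposes $(\ell^\infty)^*$, uses a description of the weak$^*$ closure of the set of finitely supported probability vectors, extends the weighted sums of the $f_k$ to that compact set by an upper limit, and applies a minimax theorem. The argument below needs none of these tools. It applies the multiplier rule for \emph{one} constraint repeatedly, and that rule is proved in a few lines. The multipliers come with a recursive formula, and their convergence is that of a monotone sequence of numbers.

Several ingredients have precedents. Lemma~\ref{L1} is the classical Slater theorem for one constraint, and its proof is the comparison of slopes familiar from the one-dimensional extension step of the Hahn--Banach theorem. Passing from two functions to finitely many by induction is a traditional device in minimax theory \cite{Kne52,Sio58}. The initial step of our recursion is the strong duality theorem of Goberna and Volle for the single constraint $\sup_kf_k\le0$ \cite[Proposition~3.2]{GV22}; for finitely many constraints, they then distribute the multiplier by a minimax theorem \cite[Remark~3.1]{GV22}. In the linear case, multipliers in $\ell^1_+\times\R_+$ also occur as positive functionals on the space of convergent sequences \cite{BMR17}. The contribution of this note is the recursion along the tails of the constraint system, which produces $\la_\infty f_\infty$ directly, together with a shorter comparison of $L$ and $L_m$. No result of these papers is used in the proofs.

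\paragraph{Notation and preliminaries}
We write $\N:=\{1,2,\ldots\}$ and $\dom f:=\{x\mid f(x)<+\infty\}$. The cones of summable and of bounded nonnegative sequences are $\ell^1_+$ and $\ell^\infty_+$. As in \cite{HKL}, we take $0\cdot(+\infty)=+\infty$, and a sum with a term equal to $+\infty$ is $+\infty$. Since $f_\infty$ may take the value $-\infty$, we also specify $0\cdot(-\infty)=0$. This choice is forced: if $f_0\equiv0$ and $f_k\equiv-k$, then \eqref{P} has value $0$, while the value of \eqref{D} is the one assigned to that product.

We keep the standing assumption of \cite[Section~3]{HKL} that
\[
C:=\{x\in\dom f_0\mid f_k(x)\le0\ \text{for all }k\in\N\}\ne\emptyset.
\]
The set
\[
E:=\Big\{x\in\dom f_0\ \Big|\ \sup_{k\in\N}f_k(x)<+\infty\Big\}
\]
is convex and contains $C$, and $f_0,f_1,\ldots$ are real-valued on it. If $x\notin E$, then $f_k(x)=+\infty$ for some $k\in\N\cup\{0,\infty\}$. Therefore
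\begin{equation}\label{out}
L(x,\la,\la_\infty)=+\infty\quad(x\notin E).
\end{equation}
If $x\in E$ and $\la\in\ell^1_+$, then $\sum_k\la_kf_k^+(x)<+\infty$, so the series $\sum_k\la_kf_k(x)$ has a sum in $[-\infty,+\infty)$ that does not depend on the order of its terms. Thus $L$ is unchanged if the upper limit of the partial sums is taken over all finite subsets of $\N$, as is also done in \cite{HKL}.

The optimal values of the three problems are denoted by $\vP$, $\vD$ and $\vDm$. The \emph{value function}
\[
v(\eps):=\inf\{f_0(x)\mid f_k(x)\le\eps\ \text{for all }k\in\N\}\quad(\eps\in\R)
\]
is nonincreasing. Hence its lower semicontinuous envelope $\cl v$ satisfies
\begin{equation}\label{clv}
(\cl v)(0)=\lim_{\eps\downarrow0}v(\eps)\le v(0)=\vP<+\infty.
\end{equation}

Section~\ref{S2} contains the lemma on one constraint. In Section~\ref{S3}, we construct the multipliers, prove the duality theorem and give two examples. Section~\ref{S4} concludes.

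\section{One constraint}\label{S2}

The following lemma is the only tool from convex analysis that we need.

\begin{lemma}\label{L1}
Let $U$ be a convex subset of a real vector space, and let $p,q:U\to\R$ be convex. Suppose that $q$ takes a negative value and that $p\ge0$ wherever $q\le0$. Then
\begin{equation}\label{mu}
\mu:=\inf\Big\{\frac{p(y)}{|q(y)|}\ \Big|\ y\in U,\ q(y)<0\Big\}
\end{equation}
is finite and nonnegative, and $p+\mu q\ge0$ on $U$.
\end{lemma}

\begin{proof}
The set in \eqref{mu} is a nonempty subset of $\R_+$. Let $x\in U$. The inequality $p(x)+\mu q(x)\ge0$ holds by \eqref{mu} if $q(x)<0$, and by assumption if $q(x)=0$. Suppose that $q(x)>0$. For $y\in U$ with $q(y)<0$, put $s:=q(x)/|q(y)|$ and $z:=(x+sy)/(1+s)$. By convexity, $(1+s)q(z)\le q(x)+sq(y)=0$. Hence
\[
0\le(1+s)p(z)\le p(x)+sp(y)=p(x)+\frac{p(y)}{|q(y)|}\,q(x).
\]
Taking the infimum over $y$ gives $p(x)+\mu q(x)\ge0$.
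\end{proof}

\section{Duality for countably many constraints}\label{S3}

To construct the multipliers, we represent the constraints not yet treated by a common upper bound $t$, and remove them from under this bound one by one.

\begin{proposition}\label{P1}
Suppose that $\vP>-\infty$ and that \eqref{Sl} holds. Then there exist $\la\in\ell^1_+$ and $\la_\infty\ge0$ such that $L(x,\la,\la_\infty)\ge\vP$ for all $x\in X$.
\end{proposition}

\begin{proof}
Consider the convex sets
\[
U_n:=\{(x,t)\in E\times\R\mid f_k(x)\le t\ \text{for all }k>n\}\quad(n=0,1,\ldots).
\]
Each $x\in E$ satisfies $(x,t)\in U_n$ for all large $t$. We construct nonnegative numbers $\mu_0,\la_1,\mu_1,\la_2,\mu_2,\ldots$ such that $\mu_n=\mu_{n-1}-\la_n$ for $n\ge1$ and, for $n\ge0$,
\begin{equation}\label{inv}
f_0(x)+\sum_{k=1}^n\la_kf_k(x)+\mu_nt\ge\vP\quad\text{for all }(x,t)\in U_n.
\end{equation}

For $n=0$, apply Lemma~\ref{L1} on $U_0$ to $p(x,t):=f_0(x)-\vP$ and $q(x,t):=t$. The function $q$ takes a negative value by \eqref{Sl}. If $q(x,t)\le0$, then $x\in C$, and so $p(x,t)\ge0$. The lemma provides $\mu_0\ge0$ satisfying \eqref{inv}.

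Given \eqref{inv} for $n-1$, apply Lemma~\ref{L1} on $U_n$ to
\[
p(x,t):=f_0(x)+\sum_{k=1}^{n-1}\la_kf_k(x)+\mu_{n-1}t-\vP,\qquad q(x,t):=f_n(x)-t.
\]
The function $q$ is negative for large $t$. The subset of $U_n$ where $q\le0$ is exactly $U_{n-1}$, and there $p\ge0$. The lemma provides $\la_n\ge0$ with $p+\la_nq\ge0$ on $U_n$, which is \eqref{inv} with $\mu_n:=\mu_{n-1}-\la_n$. Letting $t\to+\infty$ in \eqref{inv} shows that $\mu_n\ge0$.

The sequence $(\mu_n)$ decreases to some $\la_\infty\ge0$, and $\sum_k\la_k=\mu_0-\la_\infty$, so $\la\in\ell^1_+$. In view of \eqref{out}, it remains to consider $x\in E$. For any real $t>f_\infty(x)$, we have $(x,t)\in U_n$ for all large $n$. Letting $n\to\infty$ in \eqref{inv} gives
\[
f_0(x)+\sum_{k=1}^\infty\la_kf_k(x)+\la_\infty t\ge\vP.
\]
Now let $t\downarrow f_\infty(x)$. Then $\la_\infty t\to\la_\infty f_\infty(x)$, also when $f_\infty(x)=-\infty$, and we obtain $L(x,\la,\la_\infty)\ge\vP$.
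\end{proof}

We can now prove \cite[Theorem~3.1]{HKL} in full.

\begin{theorem}\label{T1}
Let $\vP>-\infty$ and $m\in\N\cup\{0\}$. Then
\begin{equation}\label{chain}
(\cl v)(0)\le\vD\le\vDm\le\vP.
\end{equation}
If \eqref{Sl} holds, then both dual problems are solvable and have the value $\vP$:
\begin{equation}\label{strong}
\vP=\max_{\la\in\ell^1_+,\ \la_\infty\ge0}\ \inf_{x\in X}L(x,\la,\la_\infty)
=\max_{\la\in\ell^\infty_+}\ \inf_{x\in X}L_m(x,\la).
\end{equation}
In this case, every solution $(\la,\la_\infty)$ of \eqref{D} gives the solution
\begin{equation}\label{hat}
\hat\la:=(\la_1,\ldots,\la_m,\ \la_{m+1}+\la_\infty+\alpha,\ \la_{m+2}+\la_\infty+\alpha,\ \ldots)
\end{equation}
of \eqref{Dm}, where $\alpha:=0$ if $\la_\infty>0$ and $\alpha:=1$ if $\la_\infty=0$.
\end{theorem}

\begin{proof}
For $x\in C$ and $\la\in\ell^\infty_+$, we have $L_m(x,\la)\le f_0(x)$. Hence $\vDm\le\vP$.

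Take any $\la\in\ell^1_+$ and $\la_\infty\ge0$, and define $\hat\la\in\ell^\infty_+$ by \eqref{hat}. We claim that
\begin{equation}\label{comp}
L(x,\la,\la_\infty)\le L_m(x,\hat\la)\quad(x\in X).
\end{equation}
We may assume that the right-hand side is finite. Since $\hat\la_k\ge\la_\infty+\alpha>0$ for all $k>m$, the series $\sum_{k>m}f_k^+(x)$ then converges, and so $f_\infty(x)\le0$. Dropping the term $\la_\infty f_\infty(x)\le0$ and using $\la_kf_k(x)\le\hat\la_kf_k^+(x)$ for $k>m$ gives \eqref{comp}. Hence $\vD\le\vDm$.

For the first inequality in \eqref{chain}, we perturb the problem as in \cite{HKL}. Let $\eps>0$. The constraint functions $f_k-\eps$ satisfy the Slater condition at any point of $C$, and their Lagrangian does not exceed $L$. If $v(\eps)>-\infty$, then Proposition~\ref{P1}, applied to these functions, gives $v(\eps)\le\vD$. The same inequality is trivial if $v(\eps)=-\infty$. By \eqref{clv}, $(\cl v)(0)\le\vD$.

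Finally, assume \eqref{Sl}. By Proposition~\ref{P1} and \eqref{chain}, problem \eqref{D} is solvable and $\vD=\vDm=\vP$. If $(\la,\la_\infty)$ is any solution of \eqref{D}, then \eqref{comp} gives $\inf_XL_m(\cdot,\hat\la)\ge\vD=\vDm$. Thus $\hat\la$ solves \eqref{Dm}, and \eqref{strong} holds.
\end{proof}

The first inequality in \eqref{chain} is never strict.

\begin{corollary}\label{C1}
If $\vP>-\infty$, then $\vD=(\cl v)(0)$.
\end{corollary}

\begin{proof}
Fix $\la\in\ell^1_+$ and $\la_\infty\ge0$, and put $\sigma:=\sum_k\la_k+\la_\infty$. If $f_k(x)\le\eps$ for all $k\in\N$, where $\eps>0$, then $L(x,\la,\la_\infty)\le f_0(x)+\sigma\eps$. Hence $\inf_XL(\cdot,\la,\la_\infty)\le v(\eps)+\sigma\eps$. Letting $\eps\downarrow0$ yields $\vD\le(\cl v)(0)$.
\end{proof}

\begin{remark}
The analogous formula for the dual associated with the single constraint $\sup_kf_k\le0$ is \cite[Proposition~3.1]{GV22}. That dual and \eqref{D} therefore have the same value.
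\end{remark}

The first example below carries out the recursion. The second shows that the last assertion of Theorem~\ref{T1} cannot be extended to problems without a Slater point.

\begin{example}
In Example~\ref{E1}, we have $\vP=0$ and $f_\infty(x)=-u_2$, so $u_2+t\ge0$ on every $U_n$. Equality holds at $x=(-2,1)$, $t=-1$, and at this point $f_k(x)<t$ for all $k\in\N$. Formula \eqref{mu} therefore gives $\mu_0=1$, and then $\la_n=0$ and $\mu_n=1$ at every step. The construction returns $\la=0$ and $\la_\infty=1$, for which $L\equiv0$. This is the dual solution computed in \cite[Section~4]{HKL}.
\end{example}

\begin{example}
For $x=(u_1,u_2,\ldots)\in X:=\ell^1$, let $f_0(x):=\max\{-1,-2\sum_ku_k\}$ and $f_k(x):=|u_k|$. Then $C=\{0\}$ and $\vP=0$, while $v(\eps)=-1$ for all $\eps>0$. By Corollary~\ref{C1}, $\vD=-1$, and the zero multipliers solve \eqref{D}. For $m=0$, formula \eqref{hat} gives $\hat\la=(1,1,\ldots)$, and $L_0(x,\hat\la)=-1/2$ at $x=(1/2,0,0,\ldots)$. However, $L_0(x,2\hat\la)\ge0$ for all $x$. Thus $\vD<v(\mathrm D_0)=0$, and $\hat\la$ does not solve $(\mathrm D_0)$.
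\end{example}

\section{Conclusions}\label{S4}

The duality theorem of \cite{HKL} follows from the multiplier rule for one constraint and a monotone limit, and it requires no topology on $X$. The Slater condition enters the construction once, to produce $\mu_0$; at all later steps, the free variable $t$ supplies a strictly feasible point. The identity $\mu_0=\sum_k\la_k+\la_\infty$ accounts for the additional dual variable: $\la_\infty$ is the part of the initial multiplier that no individual constraint has taken.

\end{document}
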